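# A Short Proof that Transformed Count Matrices Reveal the Brown Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the main theorem of Stratos, Collins, and Hsu (2015). The theorem says that, under a Brown model, the left singular vectors of any nonzero entrywise power of the CCA matrix give the corresponding power of the emission matrix, up to scaling and rotation. Our proof consists of one cancellation and one sum, and it uses no lemmas, auxiliary decomposition, or rank computation. It also applies when only some of the singular vectors are kept. Separately, we determine when a full set of nonzero singular values exists, which the original statement takes for granted.

## 1 Introduction

Many word embeddings are obtained by counting word-context pairs, transforming the counts, and computing a singular value decomposition (SVD). Stratos et al. (2015) justified one such method with a generative model. Suppose that the text comes from the class-based model of Brown et al. (1992) and that the counts are scaled as in canonical correlation analysis (CCA). Their Theorem 4.1 shows that the singular vectors then expose the word classes, even after an entrywise power such as the square root is applied.

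Their proof has three stages. One lemma factors the transformed matrix. A second simplifies the left factor and shows that it has orthonormal columns. The passage to singular vectors is then referred to a proof in Stratos et al. (2014). How much of this is needed?

In this paper, we obtain the theorem by looking at the embedding matrix $U$ one row at a time. Words of the same class have proportional rows in the transformed matrix, and hence in $U$. When the identity $U^\top U=\mathcal I$ is summed class by class, it says exactly that the suitably scaled class vectors form an orthogonal matrix. Appendix A gives the complete argument, and Section 5 compares it with earlier ones.

## 2 Notation

Let $[n]:=\{1,\dots,n\}$, and let $\mathcal I_r$ be the $r\times r$ identity matrix. The matrix with columns $q_1,\dots,q_m$ is $[q_1\dots q_m]$, and $\mathrm{diag}(s)$ is the diagonal matrix with diagonal $s$. For a nonnegative matrix $M$, the entrywise $a$-th power is $M^{\langle a\rangle}$.

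Zero entries stay zero under every power. For $a<0$ this convention is needed to state the theorem at all, since the emission matrix has zeros. It gives $(xy)^a=x^ay^a$ for all $x,y\ge 0$.

## 3 Background in the Brown model

In this section, we recall the setting of Stratos et al. (2015).

### 3.1 Model definition

A Brown model is a hidden Markov model with words $[n]$, states $[m]$, initial distribution $\pi$, transition matrix $T_{h',h}=t(h'|h)$, and emission matrix $O_{w,h}=o(w|h)$. The states $H_1,\dots,H_N$ form a Markov chain. Given the states, the words $W_1,\dots,W_N$ are drawn independently, with $W_i$ drawn from $o(\cdot|H_i)$. There is one further requirement.

**Assumption 3.1** (Brown assumption). *Every word $w$ has $o(w|h)>0$ for exactly one state $h$, denoted $\mathcal H(w)$.*

The words with $\mathcal H(w)=h$ form the *class* of $h$. No class is empty, because $o(\cdot|h)$ sums to one.

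### 3.2 The CCA matrix

Fix a window size $\rho\ge1$ and a length $N\ge2\rho+1$. Draw a position $I\in\{\rho+1,\dots,N-\rho\}$ and an offset $J\in\{\pm1,\dots,\pm\rho\}$ uniformly, independently of each other and of the sequence. Write

$$W:=W_I,\qquad C:=W_{I+J},\qquad H:=H_I,\qquad \tilde\pi_h:=P(H=h).$$

Uncentered CCA on the one-hot encodings of the word $W$ and its context $C$ decomposes the matrix $\Omega\in\mathbb R^{n\times n}$ with entries

$$\Omega_{w,c}:=\frac{P(W=w,\,C=c)}{\sqrt{P(W=w)\,P(C=c)}}.\tag{1}$$

The denominators are positive when $\tilde\pi>0$ and $T$ is invertible. Indeed, $H_I$ has distribution $\tilde\pi$, and $H_{I+1}$ has distribution $T\tilde\pi$, which is positive because $T$ has no zero row.

## 4 Using singular vectors for parameter recovery

### 4.1 Spectral estimation

We state the result for any number $r$ of singular vectors, since the proof is no longer. The case $r=m$ is Theorem 4.1 of Stratos et al. (2015).

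**Theorem 4.1.** *Consider a Brown model with $\tilde\pi>0$ and $\mathrm{rank}(O)=\mathrm{rank}(T)=m$, and let $a\neq0$. Let the columns of $U\in\mathbb R^{n\times r}$ be any orthonormal left singular vectors of $\Omega^{\langle a\rangle}$ with nonzero singular values. Define the positive vector $s\in\mathbb R^m$ by*

$$s_h:=\Big(\sum_{w:\,\mathcal H(w)=h}o(w|h)^a\Big)^{-1/2}.$$

*Then*

$$U=O^{\langle a/2\rangle}\,\mathrm{diag}(s)\,Q^\top$$

*for some $Q\in\mathbb R^{r\times m}$ with $QQ^\top=\mathcal I_r$. In particular, when $r=m$, the matrix $Q$ is orthogonal.*

Thus, for $r=m$, the normalized rows of $U$ are equal within a class and orthogonal across classes. The proof is in Appendix A.

The rank hypotheses are retained to match the original statement, and we use them only to know that (1) is defined. The proof does not use the Markov property of the states either. It works for any finite-valued context that is independent of $W$ given $H$.

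### 4.2 Number of nonzero singular values

The original theorem takes $U$ to consist of $m$ singular vectors with nonzero singular values, and Theorem 4.1 covers every such $U$. One might also expect the hypotheses to guarantee that such a $U$ exists. This would follow from the rank assertion in Lemma A.1 of Stratos et al. (2015), but that assertion is not verified there and can fail.

**Example 4.1.** Take $m=3$, $n=6$, $\rho=1$, and uniform $\pi$. Let each state emit two words of its own with probability $1/2$ each, and let

$$T=\frac16\begin{pmatrix}2&1&3\\3&2&1\\1&3&2\end{pmatrix}.$$

This matrix is doubly stochastic with determinant $1/12$, so $\tilde\pi$ is uniform and all the hypotheses on the model hold. The joint distribution of $(H_I,H_{I+J})$ is $(T+T^\top)/6$, whose entries all equal $1/9$. Every entry of $\Omega$ is therefore $1/6$, and $\Omega^{\langle a\rangle}$ has rank one for every $a$.

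Admitting singular vectors with singular value zero would not help. The same $\Omega$ arises from every division of the six words into three pairs, so the classes cannot be recovered from it.

The existence of $m$ nonzero singular values must therefore be read as a premise of the original theorem. The next proposition says exactly when this premise holds. It is proved in Appendix B and plays no part in the proof of Theorem 4.1.

**Proposition 4.1.** *Under the model hypotheses of Theorem 4.1, let $M_{h,h'}:=P(H_I=h,\,H_{I+J}=h')$. Then $\mathrm{rank}(\Omega^{\langle a\rangle})=\mathrm{rank}(M^{\langle a\rangle})$ for every $a\ne0$. In particular, $\Omega^{\langle a\rangle}$ has $m$ nonzero singular values if and only if $M^{\langle a\rangle}$ is invertible.*

## 5 Related work

Stratos et al. (2014) treat the exponent $a=1$. The general statement, the choice of $s$, and the cancellation of a square root of $o(w|h)$ are due to Stratos et al. (2015). They reach this cancellation after factoring the co-occurrence matrix, its marginals, and its entrywise power. We cancel first, in a single entry, so none of these factorizations is needed. Their two lemmas and their appeal to the earlier proof are replaced by Eqs. (2)–(4) below.

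The closest results elsewhere concern degree-corrected block models. Qin and Rohe (2013, Lemmas 3.2 and 3.3) and Lei and Rinaldo (2015, Lemma 4.1) obtain the same form for the eigenvectors of symmetric matrices, and the latter proof is the shortest we know of. Since the chain need not be stationary, $\Omega$ need not be symmetric. For asymmetric block models, see Rohe et al. (2012) and Qing and Wang (2021, Lemma 6).

To prove the theorem by that method, one would first perform the calculation (2) and a corresponding one for contexts, which gives a two-sided block factorization. One would then normalize the two outer factors, check that they are orthonormal, decompose the $m\times m$ middle factor, and lift its SVD. Finally, one would relate the constructed singular vectors to the given $U$, since an SVD is not unique. In contrast, our proof needs only (2) on the word side and works with the given $U$ throughout.

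The devices we use are familiar. That proportional rows of a table give proportional rows of singular vectors is a consequence of the transition formulas of correspondence analysis (Benzécri, 1973). Lei and Rinaldo (2015, Section 2.2) make the analogous observation for equal rows, and Jin (2015) builds a clustering method on proportional rows. Using $U^\top U=\mathcal I$ to constrain the class vectors also occurs in work on mixed-membership models (Mao et al., 2021). Our contribution is to show that these observations alone prove the whole theorem.

## 6 Conclusion

We derived the recovery theorem for transformed CCA from the conditional independence of a word and its context, together with the orthonormality of singular vectors. The argument covers every nonzero exponent, every window size, and any number of singular vectors with nonzero singular values. Whether there are $m$ of them is a separate question, which is decided by $M^{\langle a\rangle}$ and not by the rank of $T$.

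## A Proof of Theorem 4.1

Fix a word $w$ and let $h=\mathcal H(w)$. The event $W=w$ forces $H=h$, and given $H$ the word $W$ is emitted independently of $C$. Hence

$$\Omega_{w,c}=\frac{o(w|h)\,P(H=h,\,C=c)}{\sqrt{o(w|h)\,\tilde\pi_h\,P(C=c)}}=o(w|h)^{1/2}\,\frac{P(H=h,\,C=c)}{\sqrt{\tilde\pi_h\,P(C=c)}}.\tag{2}$$

So row $w$ of $\Omega^{\langle a\rangle}$ is $o(w|h)^{a/2}$ times a vector that depends only on $h$. This property survives multiplication on the right by any matrix. It therefore holds for $U=\Omega^{\langle a\rangle}V\Sigma^{-1}$, where $V$ contains the matching right singular vectors and $\Sigma$ is the diagonal matrix of their nonzero singular values. As $s_h>0$, we can write row $w$ of $U$ as

$$o(w|h)^{a/2}\,s_h\,q_h^\top\tag{3}$$

for some vectors $q_1,\dots,q_m\in\mathbb R^r$. With $Q:=[q_1\dots q_m]$, this says that $U=O^{\langle a/2\rangle}\mathrm{diag}(s)Q^\top$. Summing the outer products of the rows (3) class by class gives

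$$\mathcal I_r=U^\top U=\sum_{h\in[m]}\ \underbrace{s_h^2\sum_{w:\,\mathcal H(w)=h}o(w|h)^a}_{=\,1}\ q_hq_h^\top=QQ^\top.\tag{4}$$

This completes the proof. $\square$

## B Proof of Proposition 4.1

Let $h=\mathcal H(w)$ and $h'=\mathcal H(c)$. Since words are emitted independently given the states, $P(W=w,\,C=c)=o(w|h)\,M_{h,h'}\,o(c|h')$. Thus

$$\Omega^{\langle a\rangle}_{w,c}=\left(\frac{o(w|h)}{\sqrt{P(W=w)}}\right)^{a}M^{\langle a\rangle}_{h,h'}\left(\frac{o(c|h')}{\sqrt{P(C=c)}}\right)^{a}.$$

No class is empty, so $\Omega^{\langle a\rangle}$ is obtained from $M^{\langle a\rangle}$ by duplicating rows and columns and then scaling them by positive numbers. Neither operation changes the rank. $\square$
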